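# Steering Strength under Normalization: Sharp Bounds on the Number and Height of Bumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation steering shifts a hidden state of a language model along a fixed direction. For a linear readout, Taimeskhanov, Vaiter and Garreau proved that each next-token probability has at most one "bump" as a function of the steering strength. Transformers, however, normalize the hidden state before reading it out. We extend their theorem to readouts with RMSNorm or LayerNorm, for arbitrary weights and with no assumption on data or training. With a vocabulary of size $V$, a token has at most $V-1$ bumps. If the readout has no bias, the $k$-th highest bump has probability at most $1/k$, and the heights of all bumps sum to less than $\sqrt2$, whatever $V$ is. The bounds $V-1$ and $1/k$ are optimal. We also show that raising probabilities to an explicit power restores a single bump with ordered peaks, which contains the earlier theorem as a special case. The main tool is a maximum principle for a planar potential with one source per token.

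## 1. Introduction

Activation steering (Turner et al., 2023; Rimsky et al., 2024) changes the behavior of a trained language model by replacing a hidden state $\mathbf h\in\mathbb R^d$ with

$$\mathbf h+\alpha\mathbf v ,$$

where $\mathbf v$ represents a concept and $\alpha\in\mathbb R$ is the *steering strength*. To tune $\alpha$, one needs to know which shapes the output probabilities can take as it varies.

Taimeskhanov et al. (2026, Theorem 3.3) answered this when the logits are linear in the hidden state. Each token probability is then monotone, or rises to a single peak and falls. As they point out, their model leaves out the normalization that a transformer applies before its unembedding. Normalization makes the logits travel along half an ellipse instead of a line, and the log-concavity behind their result is lost. This leads to our question:

> **How many bumps can a token probability have once the steered state is normalized, and how high can they be?**

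**Contributions.** (1) We show that a token has at most $V-1$ bumps and that the $k$-th highest is at most $1/k$ (Theorem 3.2). (2) We show that both bounds are optimal, and that $V-1$ bumps occur even under the data and training assumptions of the earlier work (Theorem 3.3). (3) We prove an exact single-bump law that covers linear and normalized readouts at once (Theorem 3.4). These results apply exactly to steering after the last block of a transformer. Section 4 treats biases and earlier layers.

**Related work.** The closest result is the theorem of Taimeskhanov et al. (2026), recalled in Section 2.2. With normalization, their Proposition 4.1 gives the limit of the logits as $\alpha\to\pm\infty$. Taimeskhanov & Garreau (2026) study token frequencies in text sampled from a one-layer model, and show that with normalization these have a single attractor at large strength. These two results do not describe the shape of a next-token probability at finite strength. Viewing steering as a change of angle is common (Vu & Nguyen, 2025; Aparin & Gaintseva, 2026).

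Our problem amounts to studying the extrema of a mixture of von Mises densities. Mardia & Sutton (1975) treated two components. For Gaussian mixtures on the line, modes can be counted with the heat flow (Carreira-Perpiñán & Williams, 2003), but von Mises smoothing can create modes (Huckemann et al., 2016).

A related question of Gabrielov et al. (2007) concerns the potential of $n$ point charges along a line. Duan (2026) and Oliveira (2026) proved that it has at most $2n-1$ critical points. Closest to our method, Binyamini et al. (2026) bound such counts by extending the function to a solution of an elliptic equation in the hyperbolic plane, where each nodal domain must reach a singularity. Our Lemmas A.2 and A.3 use the same principle in the Euclidean plane. To our knowledge, Lemma A.4, which gives the exact count and controls the heights, is new.

## 2. Theoretical Framework

### 2.1 Model and Activation Steering

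The vocabulary is $[V]=\{1,\dots,V\}$ with $V\ge2$, and $\sigma$ denotes the softmax. We write

$$\mathrm{LN}(\mathbf x)=\frac{\boldsymbol\gamma\odot\Pi\mathbf x}{\sqrt{\|\Pi\mathbf x\|^2/d+\varepsilon}},$$

where $\boldsymbol\gamma\in\mathbb R^d$ and $\varepsilon\ge0$. The matrix $\Pi$ is the identity for RMSNorm (Zhang & Sennrich, 2019) and the centering projection for LayerNorm (Ba et al., 2016). For an unembedding matrix $\mathbf W$, the steered logits are $\mathbf W\,\mathrm{LN}(\mathbf h+\alpha\mathbf v)$. They have the following form.

**Definition 2.1 (Steered readout).** A *steered readout* consists of vectors $\ell,M\in\mathbb R^V$ and a function $\tau:\mathbb R\to(0,\infty)$ whose square is a polynomial of degree at most two. Its logits and probabilities are

$$y(\alpha)=\frac{\ell+\alpha M}{\tau(\alpha)},\qquad p_z(\alpha)=\sigma_z(y(\alpha)).$$

The readout is *linear* if $\tau$ is constant, and *normalized* otherwise.

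For the logits above, take $\ell=\mathbf W(\boldsymbol\gamma\odot\Pi\mathbf h)$, $M=\mathbf W(\boldsymbol\gamma\odot\Pi\mathbf v)$ and $\tau^2=\|\Pi(\mathbf h+\alpha\mathbf v)\|^2/d+\varepsilon$. Positivity of $\tau$ only says that $\mathrm{LN}$ is defined at every strength.

For a normalized readout, we can write $\tau^2=\tau_0^2+\nu^2(\alpha-\alpha_0)^2$ with $\tau_0,\nu>0$. The *steering angle* is

$$\theta(\alpha)=\arctan\frac{\nu(\alpha-\alpha_0)}{\tau_0}.$$

It increases from $-\pi/2$ to $\pi/2$. When $\varepsilon=0$, it measures the rotation of $\Pi(\mathbf h+\alpha\mathbf v)$. For a linear readout we set $\theta\equiv0$.

### 2.2 The Linear Case

Taimeskhanov et al. (2026) use the Unconstrained Features Model (UFM). Each context has a free embedding $\mathbf h$, and the steered logits are $\mathbf W(\mathbf h+\alpha\mathbf v)$, so $\tau\equiv1$. The vector $\mathbf v$ is a *difference of means* between embeddings of contexts inside and outside a target concept $\mathcal T\subset[V]$. They assume the following.

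- **(A1)** The vocabulary is split into concepts of equal size, and each context uses a single concept. The frequency of a next token takes two values in $(0,1)$: a larger one after contexts of its own concept, and a smaller one after all others.
- **(A2)** The unsteered model reproduces these frequencies exactly.

Their Lemmas B.3 and B.4 show that $M$ then equals a vector of log-odds up to an additive constant, and that $M(z')<M(z)$ for all $z\in\mathcal T$ and $z'\notin\mathcal T$.

Their Theorem 3.3 has three parts. Tokens with non-extremal $M(z)$ rise to a single peak and then fall. Off-target tokens peak before target tokens. Tokens with extremal $M(z)$ are monotone. It is stated for $\Delta p(\alpha)=p_z(\alpha)-p_z(0)$, which has the same variations as $p_z$.

## 3. Main Results

We first bound the bumps and then locate them. None of the upper bounds uses (A1) or (A2). Proofs are in Appendix A.

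### 3.1 Influence of Normalization on the Number and Height of Bumps

**Definition 3.1 (Bumps and dips).** A *bump* of token $z$ is a strict local maximizer of $p_z$ on $\mathbb R$, and its *height* is the value of $p_z$ there. A *dip* is a strict local minimizer. We write $\operatorname{odds}(t)=(1-t)/t$.

**Theorem 3.2 (Number and height of bumps).** *Consider any steered readout and any token $z$. Let $t_1\ge t_2\ge\cdots$ be the heights of its bumps.*

- **(number)** *There are at most $V-1$ bumps.*
- **(height)** *The $k$-th highest bump satisfies*
$$\operatorname{odds}(t_1)\operatorname{odds}(t_k)\ge(k-1)^2,\qquad\text{and in particular}\qquad t_k\le\frac1k .$$
- **(total height)** $\sum_k t_k<\sqrt2$.
- **(two-point test)** *For $\alpha_-<\alpha_+$, the number of dips in $(\alpha_-,\alpha_+)$ is at most*
$$\sqrt{\operatorname{odds}(p_z(\alpha_-))\,\operatorname{odds}(p_z(\alpha_+))}.$$

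The last three bounds **do not depend on the vocabulary size, the dimension or the weights**. For example, if a token peaks at probability $0.9$, its second bump is at most $1/10$ and its third at most $1/37$. The last bound makes a grid search over $\alpha$ checkable: if the probabilities at two strengths sum to more than one, there is no dip between them.

**Theorem 3.3 (Sharpness).** *Let $1\le k\le V-1$ and $\delta>0$. There is an RMSNorm readout with $d=2$ in which some token has $k$ bumps higher than $1/k-\delta$.*

*If $V\ge4$ is even and $k=V-1$, the example can be chosen as a UFM with logits $\mathbf W\,\mathrm{LN}(\mathbf h)$ that satisfies (A1) and (A2), where $\mathbf v$ is a difference of means and the token belongs to the target concept.*

Hence the largest possible number of bumps is **exactly $V-1$**, and the supremum of the $k$-th height is **exactly $1/k$**. The second part shows that the single bump of the linear theory does not follow from the assumptions on data and training once normalization is present.

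### 3.2 Influence of Normalization on Peak Positions

The linear theorem does extend exactly if probabilities are measured on a different scale. Let $H(\alpha)$ be the entropy of $p(\alpha)$, and set

$$q_z(\alpha)=p_z(\alpha)^{\tau(\alpha)},\qquad \psi(\alpha)=\sum_j p_j(\alpha)M(j)+\tau'(\alpha)H(\alpha).$$

**Theorem 3.4 (Single-bump law).** *Consider a steered readout that is normalized, or linear with $M$ non-constant. Then $\psi'>0$, and $(\log q_z)'=M(z)-\psi$ for every token $z$. Moreover:*

- **(bump behavior)** *If the readout is normalized, or if $\min M<M(z)<\max M$, then $q_z$ strictly increases up to $\alpha_z=\psi^{-1}(M(z))\in\mathbb R$ and strictly decreases afterwards.*
- **(peak position)** *For two such tokens, $\alpha_{z'}<\alpha_z$ if and only if $M(z')<M(z)$.*
- **(monotonic behavior)** *In the remaining cases, $q_z$ is strictly increasing if $M(z)=\max M$ and strictly decreasing if $M(z)=\min M$.*

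For $\tau\equiv1$ we have $q_z=p_z$, and we recover the theorem recalled in Section 2.2. For the probabilities themselves, we obtain the following.

**Corollary 3.5 (Shape of $p_z$).** *Under the assumptions of Theorem 3.4:*

- **(likely tokens)** *On an interval where $p_z>e^{-H}$, the function $p_z$ has at most one critical point, and such a point is a bump.*
- **(depth of dips)** *If $\alpha_-<\alpha<\alpha_+$ and $\omega=\theta(\alpha_+)-\theta(\alpha_-)$, then*
$$p_z(\alpha)\ge\min\{p_z(\alpha_-),p_z(\alpha_+)\}^{1/\cos(\omega/2)}.$$
- **(order)** *If $M(z')<M(z)$, a bump of $z'$ higher than $1/2$ precedes any bump of $z$ higher than $1/2$. The constant $1/2$ cannot be lowered.*

The first item says that **a token follows the single-bump pattern as long as its probability exceeds the inverse perplexity** of the next-token distribution.

## 4. Steering Full Transformers

**Biases.** Models such as Llama 2 and Mistral end with RMSNorm and a bias-free unembedding, so Section 3 applies to them directly. The final LayerNorm of GPT-2 has an offset, which adds a fixed vector $b\in\mathbb R^V$ to the logits.

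**Proposition 4.1 (Biased readout).** *For logits $y(\alpha)+b$, a token $z$ still has at most $V-1$ bumps. With $\beta=b_z-\min_jb_j$, their heights satisfy $t_k\le e^\beta/k$ and $\sum_kt_k<\sqrt2\,e^\beta$.*

**Earlier layers.** If blocks follow the steering location, the logits need not have the form of Definition 2.1. The $1/k$ bound is stable when they stay close to that form, and it fails without some restriction on those blocks.

**Proposition 4.2 (Earlier layers).**

- **(stability)** *Let $\tilde p=\sigma(\tilde y)$. Suppose that $\|\tilde y(\alpha)-y(s(\alpha))\|_\infty\le\eta$ on an interval, for some steered readout $y$ and nondecreasing map $s$. Suppose that the interval contains $\alpha_1<\alpha_1'<\alpha_2<\dots<\alpha_{k-1}'<\alpha_k$ with $\tilde p_z(\alpha_i)\ge t$ and $\tilde p_z(\alpha_i')<e^{-4\eta}t$ for all $i$. Then $t\le e^{2\eta}/k$.*
- **(no general bound)** *For every $k$ and $\delta>0$, there is a transformer with $V=d=2$ and one block after the steering location in which a token probability goes from below $\delta$ to above $1-\delta$ and back $k$ times.*

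## 5. Conclusion

Normalization can split the bump of the linear theory into as many as $V-1$ bumps. The $k$-th highest is at most $1/k$, and both bounds are optimal. We do not know the best constant for the total height, which lies between $1$ and $\sqrt2$. This work is purely theoretical, and measuring the error $\eta$ of Proposition 4.2 at the middle layers of trained models remains to be done.

## A. Proofs and Additional Results

### A.1 Technical Lemmas

Let $u(\theta)=(\cos\theta,\sin\theta)$. We first reduce the problem to the plane.

**Lemma A.1 (Planar form).** *For a normalized readout, there are points $w_j\in\mathbb R^2$ such that $y_j(\alpha)=\langle w_j,u(\theta(\alpha))\rangle$. Conversely, any points $w_1,\dots,w_V$ arise in this way from RMSNorm with $d=2$.*

*Proof.* By the definition of $\theta$,

$$\tau(\alpha)\,u(\theta(\alpha))=\big(\tau_0,\ \nu(\alpha-\alpha_0)\big).\tag{1}$$

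Take $w_j=\big((\ell_j+\alpha_0M(j))/\tau_0,\ M(j)/\nu\big)$. For the converse, take $\varepsilon=0$, $\boldsymbol\gamma=(1,1)$, $\mathbf h=(1,-1)$ and $\mathbf v=(0,2)$, and let $\mathbf W$ have rows $w_j/\sqrt2$. ∎

Fix a token $z$ and put $a_j=w_j-w_z$, so that $a_z=0$. For weights $c_j>0$ and $J\subset[V]$, define on the whole circle

$$F_J(\theta)=\sum_{j\in J}c_je^{\langle a_j,u(\theta)\rangle},\qquad F=F_{[V]}.$$

When all $c_j=1$, we have $p_z(\alpha)=1/F(\theta(\alpha))$. Bumps are then the strict local minima of $F$ in $(-\pi/2,\pi/2)$, and dips are its strict local maxima there.

In the rest of this subsection, $F$ is assumed non-constant. Being analytic, it has finitely many critical points, and its local maxima and minima are strict and alternate around the circle.

We now extend $F$ to the plane. Let $G(x)=K_0(\|x\|)$, where $K_0$ is the modified Bessel function of the second kind. We use these standard facts (DLMF, Chapter 10): $K_0$ is smooth and positive on $(0,\infty)$, it tends to $+\infty$ at $0$, it solves $K_0''+K_0'/r=K_0$, and $K_0(r)\sim\sqrt{\pi/(2r)}\,e^{-r}$ as $r\to\infty$. In particular, $\nabla^2G=G$ away from the origin, where $\nabla^2$ is the Laplacian. Set

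$$\Phi_J(x)=\sum_{j\in J}c_j\frac{G(x-a_j)}{G(x)},\qquad\Phi=\Phi_{[V]}.$$

Each $\Phi_J$ extends to a continuous map from $\mathbb R^2$ to $[0,\infty]$. It is infinite exactly at its *poles*, the points $a_j\ne0$ with $j\in J$. Since some $a_j$ is non-zero,

$$\Phi_J(0)\le\Phi(0)=\sum_{j:\,a_j=0}c_j<\min F.\tag{2}$$

Since $\|ru(\theta)-a\|=r-\langle a,u(\theta)\rangle+O(1/r)$, the asymptotics of $K_0$ give

$$\lim_{r\to\infty}\Phi_J(ru(\theta))=F_J(\theta).\tag{3}$$

**Lemma A.2 (Level sets).** *Let $\lambda>\min F$. Every connected component of $\{\Phi_J>\lambda\}$ contains a pole of $\Phi_J$. The set $\{\Phi<\lambda\}$ is connected.*

*Proof.* Suppose that a component $O$ of the open set $\{\Phi_J\ne\lambda\}$ contains neither the origin nor a pole. On $\partial O$ we have $\Phi_J=\lambda$, so by (2) the closure $\overline O$ also avoids these points. Consider

$$U=(\Phi_J-\lambda)G=\sum_{j\in J}c_jG(\cdot-a_j)-\lambda G.$$

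This function is continuous on $\overline O$, has a constant non-zero sign on $O$, vanishes on $\partial O$, and tends to zero at infinity. Hence $|U|$ attains its maximum over $\overline O$ at a point of $O$. At that point $\nabla^2|U|=|U|>0$, which is impossible at an interior maximum.

So every component contains the origin or a pole. By (2), a component of $\{\Phi_J>\lambda\}$ does not contain the origin, which proves the first claim. A component of $\{\Phi<\lambda\}$ contains no pole, so it contains the origin. There is therefore only one. ∎

When $F(\theta)>\lambda$, Equation (3) shows that $ru(\theta)$ lies in a single component of $\{\Phi>\lambda\}$ for all large $r$. We call this component $\Omega(\theta,\lambda)$. It can only grow when $\lambda$ decreases.

**Lemma A.3 (Separation).** *Suppose that $F(\theta)>\lambda$ and $F(\theta')>\lambda$, and that each of the two arcs between $\theta$ and $\theta'$ contains a point where $F<\lambda$. Then $\Omega(\theta,\lambda)$ and $\Omega(\theta',\lambda)$ are disjoint.*

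*Proof.* Call the two points $\phi$ and $\phi'$, and note that $\lambda>\min F$. By (3), there is $r_0$ such that from radius $r_0$ onwards the rays of angles $\theta,\theta'$ lie in $\{\Phi>\lambda\}$, and those of angles $\phi,\phi'$ lie in $\{\Phi<\lambda\}$.

If the two components meet, they coincide, and a polygonal path in $\{\Phi>\lambda\}$ joins $r_0u(\theta)$ to $r_0u(\theta')$. By Lemma A.2, a polygonal path in $\{\Phi<\lambda\}$ joins $r_0u(\phi)$ to $r_0u(\phi')$. Extend both paths along the rays to a centered circle that encloses them. This gives two disjoint paths in a closed disk whose endpoints interlace on the boundary, contradicting the Jordan curve theorem. ∎

The next lemma is the main step. It assigns a different token to each local maximum of $F$, and bounds the total contribution of these tokens in all directions outside a given arc.

**Lemma A.4 (One token per maximum).** *There is an injective map $\vartheta\mapsto j(\vartheta)$ from the local maxima of $F$ on the circle to $[V]\setminus\{z\}$ with the following property. Let $I$ be an open arc with distinct endpoints $\theta_\pm$, and let $J(I)=\{z\}\cup\{j(\vartheta):\vartheta\in I\}$. Then*

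$$F_{J(I)}(\theta)\le\max\{F(\theta_-),F(\theta_+)\}\qquad\text{for all }\theta\notin I.\tag{4}$$

*Proof.* **The map.** Around each local maximum $\vartheta$, choose a small closed arc $I_\vartheta$ on which $F$ strictly increases up to $\vartheta$ and then strictly decreases. Take these arcs pairwise disjoint. Choose $\lambda_\vartheta<F(\vartheta)$ larger than the values of $F$ at both endpoints of $I_\vartheta$, and put $\Omega_\vartheta=\Omega(\vartheta,\lambda_\vartheta)$. Lemma A.3, applied with these endpoints, gives

$$\theta\notin I_\vartheta\ \text{ and }\ F(\theta)>\lambda_\vartheta\quad\Longrightarrow\quad\Omega(\theta,\lambda_\vartheta)\cap\Omega_\vartheta=\varnothing.\tag{5}$$

Let $\vartheta\ne\vartheta'$ be local maxima with $\lambda_\vartheta\le\lambda_{\vartheta'}$. Then $\Omega_{\vartheta'}\subset\Omega(\vartheta',\lambda_\vartheta)$, which is disjoint from $\Omega_\vartheta$ by (5). So the sets $\Omega_\vartheta$ are pairwise disjoint. By Lemma A.2, each contains a pole, which we call $a_{j(\vartheta)}$. The map $j$ is injective, and it avoids $z$ because $a_z=0$ is not a pole.

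**The inequality.** Write $J=J(I)$, and let $C$ be the right-hand side of (4). Suppose that $F_J(\theta)>\lambda>C$ for some $\theta\notin I$ and some $\lambda$. Then $F(\theta)>\lambda>\min F$.

By (3), a component of $\{\Phi_J>\lambda\}$ contains $ru(\theta)$ for all large $r$. By Lemma A.2, this component contains a pole $a_{j(\vartheta)}$ with $\vartheta\in I$. Since $\Phi_J\le\Phi$, it is contained in $\Omega(\theta,\lambda)$. Therefore

$$\Omega(\theta,\lambda)\cap\Omega_\vartheta\ne\varnothing.$$

If $\lambda\le\lambda_\vartheta$, then $\Omega_\vartheta\subset\Omega(\vartheta,\lambda)$, so $\Omega(\theta,\lambda)$ meets $\Omega(\vartheta,\lambda)$. This contradicts Lemma A.3, because the points $\theta_\pm$ separate $\theta$ from $\vartheta$ and $F(\theta_\pm)<\lambda$.

If $\lambda>\lambda_\vartheta$, then $\Omega(\theta,\lambda)\subset\Omega(\theta,\lambda_\vartheta)$, and (5) forces $\theta\in I_\vartheta$. The subarc of $I_\vartheta$ from $\theta\notin I$ to $\vartheta\in I$ contains an endpoint of $I$, and $F$ increases along it. Hence $F(\theta)\le C$, again a contradiction. ∎

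**Remark A.5.** Apply the lemma to one plus a mixture of $n$ von Mises densities. It shows that such a mixture, with arbitrary weights and concentrations, is uniform or has at most $n$ modes.

### A.2 Proof of Theorem 3.2

If $p_z$ is constant, it has no bump and no dip. If the readout is linear and $p_z$ is not constant, Theorem 3.4, proved independently in Section A.4, gives at most one bump and no dip. All claims hold in these cases. We may thus use Section A.1 with $c_j=1$.

**Number.** On the circle, $F$ has as many local minima as local maxima. By Lemma A.4, there are at most $V-1$ of the latter.

**Height.** Let $\theta_1,\dots,\theta_n\in(-\pi/2,\pi/2)$ be the angles of the bumps, with $F(\theta_k)=1/t_k$. We may assume $n\ge1$.

For $k\ge2$, let $I_k$ be the open interval between the smallest and the largest of $\theta_1,\dots,\theta_k$. At its endpoints, $F\le1/t_k$. It contains at least $k-1$ local maxima of $F$, so $|J(I_k)|\ge k$. The sets $J(I_k)$ increase with $k$. We can therefore choose distinct tokens $j_1=z,j_2,\dots,j_n$ such that $j_1,\dots,j_k\in J(I_k)$ for every $k\ge2$.

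Put $x_i=\exp\langle a_{j_i},u(\theta_1)\rangle$, so that $x_1=1$. At the opposite angle $\theta_1+\pi$, token $j_i$ contributes $1/x_i$ to $F$. This angle lies outside every $I_k$. Evaluating $F$ at $\theta_1$, and applying (4) at $\theta_1+\pi$, we obtain

$$\sum_{i=1}^nx_i\le\frac1{t_1},\qquad S_k:=\sum_{i=1}^k\frac1{x_i}\le\frac1{t_k}\quad(1\le k\le n),\tag{6}$$

where the case $k=1$ is trivial. Removing the terms $x_1=1$ and using the Cauchy–Schwarz inequality gives

$$(k-1)^2\le\Big(\sum_{i=2}^kx_i\Big)\Big(\sum_{i=2}^k\frac1{x_i}\Big)\le\operatorname{odds}(t_1)\operatorname{odds}(t_k).$$

Since $\operatorname{odds}(t_1)\le\operatorname{odds}(t_k)$, it follows that $\operatorname{odds}(t_k)\ge k-1$, that is, $t_k\le1/k$.

**Total height.** Let $S_0=0$. For $s\in(S_{k-1},S_k]$, Equation (6) gives $t_k\le\min\{t_1,1/s\}$. By Cauchy–Schwarz and (6),

$$\Big(\sum_kt_k\Big)^2\le\Big(\sum_kx_k\Big)\sum_kt_k^2\,(S_k-S_{k-1})<\frac1{t_1}\int_0^\infty\min\{t_1,1/s\}^2\,ds=2.$$

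**Two-point test.** Let $\theta_\pm=\theta(\alpha_\pm)$ and $J=J((\theta_-,\theta_+))$. If there are $D$ dips, then $J\setminus\{z\}$ has $D$ elements. Let $\theta_*$ be an endpoint at which $F$ takes the smaller of its two values. By Cauchy–Schwarz,

$$D^2\le\big(F_J(\theta_*)-1\big)\big(F_J(\theta_*+\pi)-1\big).$$

The first factor is at most $\min F(\theta_\pm)-1$. By (4), the second is at most $\max F(\theta_\pm)-1$. Since $F(\theta_\pm)-1=\operatorname{odds}(p_z(\alpha_\pm))$, the claim follows. ∎

### A.3 Proof of Theorem 3.3

By Lemma A.1, it suffices to place $V$ points in the plane, which we identify with $\mathbb C$. Token $z$ is placed at the origin. Let $m=k-1$.

**Step 1: $m$ tokens near the origin.** If $m=0$, set $B=0$ and skip this step. Otherwise, fix $-1/m<\phi_1<\dots<\phi_m<0$ and let

$$T(\theta)=-\prod_{l=1}^m\big(1-\cos(\theta-\phi_l)\big).$$

This trigonometric polynomial has degree $m$. It vanishes at the $\phi_l$ and is negative elsewhere on the circle. With the convention $\hat g(n)=\frac1{2\pi}\int_0^{2\pi}g(\theta)e^{in\theta}d\theta$, its top coefficient is $\hat T(m)=-(-1/2)^me^{i\sum_l\phi_l}$. This number is not real, because $\sum_l\phi_l\in(-1,0)$.

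We have $\langle a,u(\theta)\rangle=(ae^{-i\theta}+\bar ae^{i\theta})/2$. For $n\ge0$, the $n$-th coefficient of $e^{\langle a,u(\theta)\rangle}$ is therefore

$$\frac{a^n}{2^nn!}\,g_n(|a|^2),\qquad g_n(s)=\sum_{l\ge0}\frac{n!\,s^l}{4^l\,l!\,(n+l)!}.$$

Here $g_n(0)=1$, and $0<g_n(s)\le e^{s/4}$ for $s\ge0$. For a real parameter $\rho$, consider the following system in $\zeta\in\mathbb C^m$:

$$\sum_{j=1}^m\zeta_j^n\,g_n(\rho^2|\zeta_j|^2)=\rho^{m-n}\,2^nn!\,\hat T(n),\qquad n=1,\dots,m.$$

At $\rho=0$, it is solved by the $m$ distinct $m$-th roots $\zeta_j^0$ of $2^m(m-1)!\,\hat T(m)$. The differential in $\zeta$ at this solution is the complex matrix $\big(n(\zeta_j^0)^{n-1}\big)_{n,j}$, which is invertible by the Vandermonde formula. The implicit function theorem gives solutions $\zeta(\rho)\to\zeta^0$ as $\rho\to0$.

For $\rho>0$, put $a_j=\rho\zeta_j(\rho)$ and $B(\theta)=\sum_{j=1}^me^{\langle a_j,u(\theta)\rangle}$. Then $\hat B(n)=\rho^m\hat T(n)$ for $1\le n\le m$, and $\sum_{n>m}|\hat B(n)|=O(\rho^{m+1})$. Both $B$ and $T$ are real, so uniformly in $\theta$,

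$$B(\theta)=C_\rho+\rho^mT(\theta)+O(\rho^{m+1}),\qquad\text{with constants }C_\rho\to m.\tag{7}$$

**Step 2: the bumps.** Set $\phi_0=-\pi/2$ and $\phi_{m+1}=\pi/2$. Pick $\chi_l\in(\phi_l,\phi_{l+1})$ for $0\le l\le m$. We may assume $\delta\le1/4$. By (7), for small $\rho$ we have $|B-m|<\delta$ everywhere, and every $B(\chi_l)$ is smaller than each of $B(\phi_1),\dots,B(\phi_m)$.

Place the remaining $V-k\ge1$ tokens at $(-R,-1/2)$. Then

$$F(\theta)=1+B(\theta)+(V-k)\,e^{-R\cos\theta-\frac12\sin\theta}.$$

At $\pm\pi/2$ the last term exceeds $1/2$, so $F(\pm\pi/2)>k+1/4$. At each interior angle, the last term tends to zero as $R\to\infty$. Thus, for large $R$,

$$F(\chi_l)<\min\{F(\phi_l),\,F(\phi_{l+1}),\,k+\delta\},\qquad0\le l\le m.\tag{8}$$

So $F$ has a local minimum in each of the $k$ intervals $(\phi_l,\phi_{l+1})$, with value below $k+\delta$. These minima are strict by analyticity. They give $k$ bumps higher than $1/(k+\delta)\ge1/k-\delta$.

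**Step 3: the dataset.** Now let $V\ge4$ be even and $k=V-1$, so that $m\ge2$ is even. Let $p_\pm$ be the next-token distributions at $\theta=\pm\pi/4$. For a token $j$ located at $w_j$,

$$\log\frac{p_+(j)}{p_-(j)}=\sqrt2\,\operatorname{Im}w_j+\kappa,\qquad\kappa=\log\frac{F(-\pi/4)}{F(\pi/4)}.$$

For $1\le l\le m$ we have $\sin\phi_l<0$, so $\cos(\pi/4-\phi_l)<\cos(-\pi/4-\phi_l)$. Hence $T(\pi/4)<T(-\pi/4)$. By (7), taking $\rho$ small and then $R$ large gives $0<\kappa\le C\rho^2$, with $C$ independent of $\rho$.

No $\zeta_j^0$ is real, and these roots come in opposite pairs. So for small $\rho$, the log-ratio is positive for $z$ and for exactly $m/2$ of the tokens from Step 1. It is negative for the other $m/2$ and for the last token. Let $\mathcal T$ be the set where it is positive. Then $z\in\mathcal T$ and $|\mathcal T|=V/2$.

The points $w_j$ correspond to the logits at $\pm\pi/4$ through a linear bijection. An arbitrarily small change of these logits makes $p_+$ and $p_-$ rational. Such a change preserves the signs above and the strict inequalities (8) for $F=1/p_z$.

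Take the two concepts $\mathcal T$ and $[V]\setminus\mathcal T$, with one context each, and a dataset whose next-token frequencies after these contexts are $p_+$ and $p_-$. Then (A1) holds. Give the contexts the embeddings $\mathbf h_\pm=(1,\pm1)$, and take $\mathbf W$ and $\mathrm{LN}$ as in Lemma A.1. Then (A2) holds. The difference of means is $\mathbf v=\mathbf h_+-\mathbf h_-=(0,2)$, so steering $\mathbf h_-$ gives exactly the readout of Lemma A.1. ∎

### A.4 Proof of Theorem 3.4

We combine the variance computation of Taimeskhanov et al. (2026) with the perspective construction from convex analysis (Boyd & Vandenberghe, 2004, Section 3.2.6). Expectations and variances are taken under $p(\alpha)$.

Let $L=\log\sum_je^{y_j}$ and $\Psi=\tau L$. Then $\log q_z=\ell_z+\alpha M(z)-\Psi$, and

$$H=L-\mathbb E[y],\qquad L'=\mathbb E[y'],\qquad L''=\mathbb E[y'']+\operatorname{Var}(y').$$

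Differentiating $\tau y=\ell+\alpha M$ gives $\tau y'=M-\tau'y$ and $\tau y''+2\tau'y'=-\tau''y$. Therefore

$$\Psi'=\mathbb E[M]+\tau'H=\psi,\qquad\psi'=\Psi''=\tau''H+\tau\operatorname{Var}(y').\tag{9}$$

For a normalized readout, $\tau''=\nu^2\tau_0^2/\tau^3>0$ and $H>0$. For a linear readout, $y'=M/\tau$ has positive variance. In both cases $\psi'>0$.

Since $\Psi$ is convex, the limits of $\psi$ at $\pm\infty$ equal those of $\Psi(\alpha)/\alpha$. For a linear readout, they are $\max M$ and $\min M$. For a normalized readout, $\tau\sim\nu|\alpha|$ and $y\to\pm M/\nu$, so they are

$$\pm\nu\log\sum_je^{\pm M(j)/\nu}.$$

As $V\ge2$, these lie strictly above $\max M$ and strictly below $\min M$. The three claims now follow from the sign of $(\log q_z)'=M(z)-\psi$. ∎

### A.5 Proof of Corollary 3.5

**Likely tokens.** Let $g=\log p_z$, so that $(\tau g)''=-\Psi''$. At a point where $g'=0$, Equation (9) gives

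$$\tau g''=-\tau''(g+H)-\tau\operatorname{Var}(y').$$

This is negative when $g+H>0$. Every critical point in the interval is thus a strict local maximum. Two of them would enclose a local minimum, so there is at most one.

**Depth of dips.** Write $\alpha=(1-s)\alpha_-+s\alpha_+$ and $\bar\tau=(1-s)\tau(\alpha_-)+s\tau(\alpha_+)$. Let $t=\min p_z(\alpha_\pm)$. Concavity of $\tau g$ gives $\tau(\alpha)g(\alpha)\ge\bar\tau\log t$.

The vector in (1) is affine in $\alpha$. Projecting it on the unit vector that bisects $u(\theta(\alpha_-))$ and $u(\theta(\alpha_+))$ gives $\tau(\alpha)\ge\bar\tau\cos(\omega/2)$. This also holds for a linear readout. Since $\log t<0$, we conclude that $g(\alpha)\ge\log t/\cos(\omega/2)$.

**Order.** The function $\tau\,(y_z-y_{z'})$ is affine in $\alpha$ with positive slope. It is negative where $p_{z'}>1/2$ and positive where $p_z>1/2$, which gives the order.

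For optimality, take three tokens at $w_{z'}=0$, $w_z=\rho u(\pi/4)$ and $(-R,0)$, with $\rho>0$. Then $M(z')<M(z)$. View the probabilities as functions of $\theta$. As $R\to\infty$, at each interior angle $p_z$ tends to $1/(1+e^{-\rho\cos(\theta-\pi/4)})$, and $p_z+p_{z'}$ tends to one.

For small $\rho$ and then large $R$, token $z$ therefore has a bump higher than $1/2$ in $(\pi/6,\pi/3)$. Also, $p_{z'}(5\pi/12)$ is as close to $1/2$ as we wish, and it exceeds both $p_{z'}(\pi/3)$ and $p_{z'}(\pi/2)<1/3$. So $z'$ has a later bump, in $(\pi/3,\pi/2)$, whose height exceeds any prescribed constant below $1/2$. ∎

### A.6 Proof of Propositions 4.1 and 4.2

**Biased readout.** For a linear readout, the bias is absorbed into $\ell$. Otherwise, $p_z=1/F$ with weights $c_j=e^{b_j-b_z}\ge e^{-\beta}$. Lemma A.4 allows arbitrary positive weights, so the count is unchanged.

The derivation of (6) now gives $\sum_ix_i\le e^\beta/t_1$ and $S_k\le e^\beta/t_k$. By Cauchy–Schwarz, $k^2\le e^{2\beta}/(t_1t_k)\le e^{2\beta}/t_k^2$. The argument for the total height applies to the numbers $e^{-\beta}t_k$.

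**Stability.** The case $k=1$ is trivial, so let $k\ge2$. Changing each logit by at most $\eta$ changes each log-probability by at most $2\eta$. Hence $p_z\ge e^{-2\eta}t$ at the points $s(\alpha_i)$, and $p_z<e^{-2\eta}t$ at the points $s(\alpha_i')$.

The analytic function $p_z$ thus has at least $k-1$ dips between $s(\alpha_1)$ and $s(\alpha_k)$. The two-point test gives $k-1\le\operatorname{odds}(e^{-2\eta}t)=e^{2\eta}/t-1$, as claimed.

**No general bound.** Use RMSNorm with $\varepsilon=0$ and unit gain, and take $\mathbf h=(1,0)$ and $\mathbf v=(0,1)$. Let the attention output be zero, so that the block is $x\mapsto x+\mathrm{FFN}(\mathrm{LN}(x))$. Take

$$\mathrm{FFN}(x)=\Big(\sum_{i=0}^{2k}\mu_i\,\mathrm{ReLU}(x_2-ix_1),\ 0\Big).$$

At $\alpha=n\in\{1,\dots,2k+1\}$, the first coordinate of the output is

$$1+\sqrt{\tfrac{2}{1+n^2}}\ \sum_{i<n}\mu_i(n-i).$$

This is a triangular system in the $\mu_i$ with non-zero diagonal, so we can make the coordinate equal to $(-1)^n$ for all these $n$.

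The output never vanishes: its second coordinate is $\alpha$, and at $\alpha=0$ it equals $(1,0)$. So the final normalization is defined. Let $\mathbf W$ have rows $(R,0)$ and $(0,0)$. For large $R$, the probability of the first token is below $\delta$ at odd $n$ and above $1-\delta$ at even $n$. ∎
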